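\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{Tone}{Theorem 1}
\newtheorem*{Ttwo}{Theorem 2}
\newtheorem*{Tfour}{Theorem 4}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\poly}{\mathrm{poly}}

\title{Gradient Descent Provably Finds Shortcuts to Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer with $O(\log T)$ layers can simulate $T$ steps of any finite automaton. Liu et al.\ (2023) observed that training discovers such \emph{shortcuts}, and asked when and why it does. We prove that gradient descent finds a shortcut to \emph{every} automaton, in a Transformer with a fixed attention pattern and multilinear feedforward blocks. The data are random inputs of one length, labeled with their state sequences. All layers are trained together, from zero, with one step size and no curriculum. For $n$ states, hidden vectors of dimension $n^2+1$ suffice, and time and sample size are polynomial. The reason is that the regularized loss, a polynomial of degree $\Theta(T)$ in the weights, has no bad second-order stationary points. The result extends to stochastic transitions and hidden states. For any fixed permutation automaton, including $S_5$, the trained network is correct on all $|\Sigma|^T$ inputs.
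\end{abstract}

\section{Introduction}

Much of the theory of Transformers concerns what their weights could compute. A trained model is only useful if optimization arrives at those weights. The gap is widest for deep, hierarchical solutions, in which a layer has to compute something that no label asks for, so that a later layer can use it.

Automata give a clean instance. A semiautomaton turns inputs $\sigma_1,\dots,\sigma_T$ into states by the rule
\[ q_t=\delta(q_{t-1},\sigma_t). \]
Liu, Ash, Goel, Krishnamurthy and Zhang \cite{liu} showed that $O(\log T)$ Transformer layers can replace this recurrence, by composing the transition maps of longer and longer stretches of input. In their experiments, ordinary training on state sequences produced accurate shallow models for 19 semiautomata. They left the explanation as an open problem. The transition table itself is easy to read off the labels. The question is: \emph{why should descent on the prediction error assemble a parallel algorithm?}

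\noindent\textbf{Our contributions.} We answer this question for a \emph{scan Transformer} (Section~\ref{sec:model}), whose architecture depends on the automaton only through its numbers of states and symbols.
\begin{itemize}
\item \emph{The landscape has no traps} (Theorem~\ref{thm:landscape}). Every approximate second-order stationary point predicts the states accurately, and its hidden vectors linearly encode transition maps.
\item \emph{End-to-end training takes polynomial time} (Theorem~\ref{thm:gd}). This holds for every semiautomaton and start state. No algebraic, mixing or state-coverage condition is needed.
\item \emph{Weaker supervision is enough} (Corollary~\ref{cor:hidden}). Every fixed automaton can be learned from its outputs alone, in time polynomial in $T$.
\item \emph{Learned shortcuts can be exact} (Theorem~\ref{thm:exact}). For permutation automata, the trained network makes no error on any input of length $T$.
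\end{itemize}

\noindent\textbf{What is not proved.} We do not analyze the GPT-2 models used in \cite{liu}. Our attention pattern is chosen in advance and is not trained. The feedforward blocks are multilinear, the loss is quadratic, and the input symbols are independent. The proofs use all of these choices.

\subsection{Related work}

\noindent\textbf{Training Transformers on compositional tasks.} The closest result is that of Wang et al.\ \cite{wang}, who learn a $k$-fold composition of permutations in depth $O(\log k)$ from easy-to-hard data. Huang et al.\ \cite{huang} analyze a staged procedure that internalizes a chain of thought, and Ma and Sojoudi \cite{ma} analyze graph search. These works follow the training trajectory on a particular task. They study how attention is learned, which we do not. Marchetti et al.\ \cite{marchetti} analyze two-layer networks on group composition and give constructions for deeper ones. Tsilivis et al.\ \cite{tsilivis} study the internalization of semiautomata. We know of no earlier guarantee that joint training finds a logarithmic-depth simulator for all semiautomata.

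\noindent\textbf{Benign landscapes.} Using an unused direction to certify that a second-order stationary point is good is an idea from low-rank optimization \cite{bm,journee}. It has been applied to neural networks \cite{hv} and to Tucker decomposition \cite{fg}, where saddles of higher order appear. Here we show that an unused direction always exists at nearly minimal width, despite shared weights, and that second-order information suffices at any depth. Our argument for escaping saddles adapts that of Jin et al.\ \cite{jin}. Allen-Zhu and Li \cite{al} analyze joint training of deep polynomial networks under a separation of scales between the layers of the target.

\noindent\textbf{Ingredients of the model.} The two sweeps are those of parallel prefix circuits \cite{bk}, and the layout with one merge per position is inspired by skew-binary lists \cite{myers}. Multilinear networks on trees are hierarchical tensor decompositions \cite{cohen}. Unit noise with an activation penalty is the variational information bottleneck \cite{alemi}. Representing a hidden state by its predictions comes from spectral learning \cite{hkz}.

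\section{Preliminaries}

\subsection{Semiautomata as linear recurrences}

We write $|\cdot|$ for the Euclidean or Frobenius norm. A \emph{linear simulation task} of dimension $n$ has a matrix $M_\sigma\in\R^{n\times n}$ for each $\sigma\in\Sigma$ and a start vector $p_0$. The symbols are drawn independently from a known distribution $\pi$ with full support. The labels $y_t\in\R^n$ satisfy
\[ \E[y_t\mid\sigma_1,\dots,\sigma_t]=p_t:=M_{\sigma_t}\cdots M_{\sigma_1}p_0 . \]
Let $M_w$ be the product of the matrices along a word $w$. We assume $|p_0|,|y_t|,|M_w|\le K$ for all $t$ and all $w$, including the empty word.

An $n$-state semiautomaton is the case where $M_\sigma$ is the $0/1$ transition matrix and $y_t=p_t$ is the one-hot encoding of $q_t$. Then $K=\sqrt n$. The same $K$ works for stochastic transitions.

\subsection{The scan Transformer}\label{sec:model}

\noindent\textbf{Blocks.} A block of level $0$ is empty. A block $b$ of level $\ell\ge1$ consists of four consecutive parts,
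\[ b=[\,b'\ \ u\ \ b''\ \ t\,], \]
where $b',b''$ are blocks of level $\ell-1$ and $u,t$ are single positions. We call $u$ the \emph{middle} of $b$ and $t$ its \emph{end}. The position $s$ just before $b$ is its \emph{base}. The length of $b$ is $m_\ell=2^{\ell+1}-2$. We take $T=m_L$, so the input is one block of level $L$, with base $0$.

Every position is the middle or the end of exactly one block. The middles of one level form a \emph{class}, and so do the ends, giving $2L$ classes. The set $\B_\ell$ of bases of level-$\ell$ blocks consists of $0$ and all middles of levels above $\ell$.

\noindent\textbf{Layers.} The token embedding is $x_t=e_{\sigma_t}/\sqrt{\pi(\sigma_t)}$. A position $t$ in class $\kappa$ computes a hidden vector $a_t\in\R^d$ and a prediction:
\begin{equation}\label{eq:net}
a_t=W_\kappa\phi_t+\xi_t,\qquad \hat y_t=U_\kappa(o_t\otimes a_t).
\end{equation}
During training the $\xi_t$ are independent standard Gaussian vectors. At test time they are zero.

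To define $\phi_t$ and $o_t$, let $z_b$ be the hidden vector at the end of $b$, with $z_b=1$ for an empty block. For $s\in\B_\ell$, let $g_s\in\R\oplus(\R^d)^{L-\ell}$ have one slot for position $0$ and one for each level above $\ell$. The vector $g_0$ has a $1$ in the first slot. For $s>0$, the vector $g_s$ holds $a_s$ in the slot for the level of $s$. All other slots are zero. For a block $[\,b'\ u\ b''\ t\,]$ with base $s$, set
\begin{align*}
\text{end:}&& \phi_t&=z_{b'}\otimes x_u\otimes z_{b''}\otimes x_t, & o_t&=g_s,\\
\text{middle:}&& \phi_u&=g_s\otimes z_{b'}\otimes x_u, & o_u&=1 .
\end{align*}

This is a causal network with $2L+1=O(\log T)$ layers. It computes the ends in increasing order of level, then the middles in decreasing order, then the predictions. Each layer uses $O(1)$ positional attention heads to fetch its tensor factors, applies one multilinear map at all positions, and writes to its own part of the residual stream. Positions outside the layer's class attend to a zero padding vector. The trainable parameters $\theta$ are all the $W_\kappa$ and $U_\kappa$.

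\subsection{Training}\label{sec:training}

We minimize the squared error, with equal weight on all positions, plus an activation penalty with $0<\lambda\le1$. Replacing $y_t$ by $p_t$ changes the loss by a constant, so we write
\[ F(\theta)=\sum_{t=1}^T\E|\hat y_t-p_t|^2+\lambda\sum_{t=1}^T\E|a_t|^2 . \]
A point is \emph{$\eta$-stationary} if $|\nabla F|\le\eta$ and $\nabla^2F\succeq-\eta I$. \emph{Noisy gradient descent} is the iteration
\begin{equation}\label{eq:gd}
\theta_{k+1}=\theta_k-\beta^{-1}\widehat\nabla F(\theta_k)+r\zeta_k,\qquad \zeta_k\sim N(0,I),
\end{equation}
with constant $\beta$ and $r$. It returns one of its first $N$ iterates, chosen uniformly.

The vector $\widehat\nabla F$ may be the exact gradient, or the following estimate. The only term of the loss that couples weights and labels is $-2\sum_t\E\langle\hat y_t,y_t\rangle$. We estimate its gradient by backpropagation on a fresh minibatch. The other terms depend only on second moments, which obey the recursion
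$\E[a_ta_t^\top]=W_\kappa\,\E[\phi_t\phi_t^\top]\,W_\kappa^\top+I$.
The matrix $\E[\phi_t\phi_t^\top]$ is the tensor product of the second moments of the factors of $\phi_t$. We therefore differentiate these terms exactly, in polynomial time and without knowing the automaton. Running times count arithmetic operations.

\section{Theory: descent leads to shortcuts}

\subsection{Every second-order stationary point is a shortcut}

\begin{theorem}[No traps; informal]\label{thm:landscape}
Let $d>n^2$, and let $\lambda$ and $\eta$ be polynomially small. At every $\eta$-stationary point of polynomially bounded loss, $\sum_t\E|\hat y_t-p_t|^2\le\epsilon$. Moreover, a linear function of $z_b$ recovers the action of the block $b$ on the states that occur at its base.
\end{theorem}

The proof, in Appendix~\ref{app:landscape}, has three steps.
\begin{itemize}
\item \emph{Some hidden direction is idle.} A block affects later labels only through its $n\times n$ transition matrix. At a stationary point, $W_\kappa$ therefore has rank at most $n^2$. Some direction carries only noise, and no layer reads it.
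\item \emph{An idle direction prevents competition between layers.} The network can write a feature into that direction and read it with one output head, leaving everything else unchanged. This move has negative curvature unless the head already does about as well as it could with all of $\phi_t$.
\item \emph{Errors do not compound.} Block vectors are trained through the vectors $g_s$, which are built from other block vectors. We bound each block's error relative to the information that $g_s$ actually holds. This removes the circularity and handles rare states.
\end{itemize}
The layout of the blocks is chosen for the second step: every hidden vector feeds some prediction directly.

\begin{theorem}[Learning shortcuts; informal]\label{thm:gd}
For every $n$-state semiautomaton and start state, noisy gradient descent from $\theta_0=0$, with $d=n^2+1$, uses $\poly(n,|\Sigma|,T,1/\epsilon,1/\delta)$ samples and time. With probability $1-\delta$, it returns a network that predicts the \emph{entire} state sequence with probability at least $1-2\epsilon$ over the input.
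\end{theorem}

See Appendix~\ref{app:gd} for the proof.

\subsection{Lower bounds}

\noindent\textbf{The width is nearly minimal for this architecture.} Let the symbols be uniform permutations of the $n$ states, and take a nonempty block with base $s>0$. The state at $s$ is uniform. By Schur orthogonality, the second-moment matrix of the block's permutation matrix has $(n-1)^2+1$ nonzero eigenvalues, each at least $1/(n-1)$. The prediction at the block's end is linear in $z_b$. If $d\le(n-1)^2$, its squared error is thus at least $1/(n(n-1))$.

\noindent\textbf{Fixed features do not suffice.} For $A\subseteq\mathbb Z_k$, a semiautomaton with $2k$ states tracks the parity of the bits whose positions lie in $A$ modulo $k$. For $T\ge k$, these are $2^k$ orthonormal $\pm1$-valued functions. Their squared projections onto a space of $D$ fixed features sum to at most $D$. Approximating each to squared error $1/2$ requires $D\ge2^{k-1}$.

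\noindent\textbf{Intermediate labels matter.} Suppose $L\ge2$ and only $y_T$ is supplied. Near $\theta=0$, the correlation of $\hat y_T$ with its label has order at least three in the weights. The rest of the loss grows at least quadratically in every weight that it involves. So the origin is a local minimum. Learning from final states alone is also hard for statistical queries \cite{sq}.

\section{Further results: more challenging settings}

\subsection{Missing labels and hidden states}

Suppose each label is revealed independently with probability $\rho$. Replace it by $y_t/\rho$ when revealed and by $0$ otherwise. This gives a linear simulation task with bound $K/\rho$, so Theorem~\ref{thm:gd} applies at an extra cost polynomial in $1/\rho$.

Now suppose that the inputs are uniform and only an output $\varphi(q_t)$ is observed. Let $\mathcal O_k$ be the matrix whose column $q$ lists the one-hot encodings of $\varphi(\delta(q,w))$ for all words $w$ of length less than $k$. Call the automaton \emph{$k$-observable} if every $M_\sigma$ preserves $\ker\mathcal O_k$. These kernels decrease with $k$, and are preserved as soon as two consecutive ones agree. Hence every $n$-state automaton is $n$-observable. Let $\chi$ be the ratio of the largest to the smallest nonzero singular value of $\mathcal O_k$.

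\begin{corollary}[Hidden states]\label{cor:hidden}
For a $k$-observable automaton, noisy gradient descent on a scan Transformer over the alphabet $\Sigma^k$ learns the outputs at times $k,\dots,kT+k-1$. The accuracy and confidence are as in Theorem~\ref{thm:gd}, and the cost is $\poly(n,k,|\Sigma|^k,\chi,T,1/\epsilon,1/\delta)$.
\end{corollary}

\begin{proof}
Group the symbols into chunks of length $k$. Give chunk $i$ a label with one component for each word $w$ of length $j<k$. This component is $|\Sigma|^j$ times the one-hot encoding of $\varphi(q_{ki+j})$ if the next $j$ symbols spell $w$, and is zero otherwise. Given the first $i$ chunks, the label has mean $\mathcal O_ke_{q_{ki}}$.

The matrices $M'_w=\mathcal O_kM_w\mathcal O_k^+$ satisfy $M'_w\mathcal O_k=\mathcal O_kM_w$. So they multiply as the $M_w$ do, and they have norm at most $\chi\sqrt n$. This is a linear simulation task, and the full form of Theorem~\ref{thm:gd} applies. The output at time $ki+j$ is read from the component of $\hat y_i$ indexed by the next $j$ symbols.
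\end{proof}

\subsection{Out-of-distribution correctness}

The models trained in \cite{liu} lost accuracy under distribution shift, even on parity. A small average error does not exclude this. For permutation automata, stationarity does.

\begin{theorem}[Exact shortcuts; informal]\label{thm:exact}
Fix a semiautomaton whose symbols act as permutations. With high probability, noisy gradient descent finds in time polynomial in $T$ a scan Transformer that outputs the correct state sequence on every input in $\Sigma^T$.
\end{theorem}

The result is a shortcut in the worst-case sense of \cite[Definition 1]{liu}. It covers all finite groups, solvable or not. The proof is in Appendix~\ref{app:exact}.

\section{Conclusions and future work}

For scan Transformers, the success of gradient descent has a structural cause. Finite memory bounds the rank of what a layer learns, which leaves room to add a missing feature. Labels at all positions make the benefit of that feature visible at second order.

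\noindent\textbf{Future work.}
\begin{itemize}
\item \emph{Trained attention:} Does a similar theorem hold when the attention pattern is learned and the feedforward blocks use ReLUs?
\item \emph{Dependent inputs:} The rank argument uses independent symbols. It does not cover the Dyck distribution of \cite{liu}.
\item \emph{Exactness with resets:} For automata such as the flip-flop, some transition maps of long blocks are exponentially rare. Theorem~\ref{thm:exact} does not apply to them.
\end{itemize}

\appendix
\section{Proofs}

\subsection{Useful definitions and lemmas}

For a random vector, $\|X\|^2=\E|X|^2$. For a family indexed by a set of positions, $\|X\|^2=\sum_t\E|X_t|^2$. Projections of families use the corresponding inner product, with the same coefficients at every position of the set.

Fix $H\ge1$. Below, $\poly$ is a polynomial of absolute degree in $n,d,|\Sigma|,K,T,H$ and $1/\lambda$. A quantity is \emph{negligible} if its size is at most $\eta\cdot\poly$. By taking $\eta$ polynomially small, we can make negligible quantities smaller than any given inverse polynomial.

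\noindent\textbf{Tree structure.} Call $\hat y_t$, $a_t$, $\phi_t$, $o_t$, $o_t\otimes a_t$ and $o_t\otimes\phi_t$ \emph{signals}. The factors of each tensor product depend on disjoint intervals of positions, so they are independent. Unfolding a signal by \eqref{eq:net} gives a tree in which no hidden vector occurs twice. In particular, setting the noise to zero is the same as averaging over it.

Let $I_t$ be the block ending at $t$ if $t$ is an end, and let $I_t=[1,t]$ if $t$ is a middle. If $a_t$ occurs in the tree of a signal $X$, then
\begin{equation}\label{eq:hole}
X=J_{X,t}\,a_t+\sum_{t'}J_{X,t'}\,\xi_{t'},
\end{equation}
where $t'$ ranges over the proper ancestors of $t$. The matrices in \eqref{eq:hole} depend only on symbols and noise outside $I_t$. None of them involves the ancestors' noise.

\noindent\textbf{Second moments.} In a class of ends, $\phi_t$ has the same law for all $t$ and is independent of $o_t$. Put $O=\sum_t\E\,o_to_t^\top$ and $S=\E\,\phi_t\phi_t^\top$. In a class of middles, put $O=1$ and $S=\sum_t\E\,\phi_t\phi_t^\top$. In both cases,
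\begin{equation}\label{eq:gram}
\sum_t\E\,(o_t\otimes\phi_t)(o_t\otimes\phi_t)^\top=O\otimes S,\qquad O\succeq I,\quad S\succeq I,\quad \sum_t\E\,(o_t\otimes a_t)(o_t\otimes a_t)^\top\succeq I .
\end{equation}
The inequalities hold because $\E\,x_tx_t^\top=I$, because $\E\,a_ta_t^\top\succeq I$, and because every slot of $g$ is used by some base.

\begin{lemma}[Noise gives smoothness]\label{lem:smooth}
There is $\Lambda=\poly$, with $\Lambda\ge H$, such that the following holds whenever $F(\theta)\le H$. For all $k\ge1$, the $k$-th derivative of $F$ along unit directions is at most $\Lambda^k$ in absolute value. The $k$-th derivative of any signal has $\|\cdot\|$-norm at most $\Lambda^k$. Within distance $1/\Lambda$ of $\theta$, these bounds hold with $3\Lambda^k$.
\end{lemma}

\begin{proof}
We have $\|a_t\|^2\le H/\lambda$ and $\|\hat y_t\|\le K+\sqrt H$. Norms multiply over independent tensor factors, so all signals have norm at most some $R=\poly$, with $R\ge1$.

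Give each position its own copy of its weights. A signal is affine in each copy. Its $k$-th derivative is therefore a sum of at most $(T+1)^k$ mixed derivatives in distinct copies. In each one, differentiate the output head first, if it is involved. The result has norm at most $R$. Then differentiate ancestors before descendants.

Let $X$ be the current expression and $t$ the next position. Nothing in the subtree of $t$ has been altered. So $X=Ja_t+X'$, with $J$ and $X'$ independent of the symbols and noise in $I_t$. The term $J\xi_t$ is orthogonal to the rest of $X$, which gives $\|J\|\le\|X\|$. Differentiating in a direction $\Delta$ with $|\Delta|\le1$ yields $J\Delta\phi_t$. By independence, its norm is at most $\|J\|\,\|\phi_t\|\le R\|X\|$.

Thus the $k$-th derivative of a signal has norm at most $R((T+1)R)^k$. The product rule and Cauchy--Schwarz give the bound for $F$. The last claim follows by summing the Taylor series.
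\end{proof}

Define the \emph{summary} $N_t$ to be the matrix $M_b$ of the block if $t$ ends $b$, and to be $p_t$ if $t$ is a middle. View it as a vector with at most $n^2$ entries.

\begin{lemma}[The labels act through a low-rank term]\label{lem:grad}
Suppose $F(\theta)\le H$. For each class,
\[ \tfrac12\nabla_{W_\kappa}F=GW_\kappa S-AC . \]
Here $G\succeq\lambda I$, and $A$ has at most $n^2$ columns and norm at most $\poly$. The family $CS^{-1}\phi_t$ is the projection of $N_t$ onto the linear functions of $\phi_t$.
\end{lemma}

\begin{proof}
Fix $t\in\kappa$, and let $X$ be a prediction or hidden vector whose tree contains $a_t$. Write $J=J_{X,t}$. By \eqref{eq:hole} and independence,
\[ \E[J^\top X\phi_t^\top]=\E[J^\top J]\,W_\kappa\,\E[\phi_t\phi_t^\top]. \]
If $X=\hat y_{t'}$, its target is $p_{t'}=QN_t$. The linear map $Q$ depends only on symbols outside $I_t$, and $|Q|\le K^2$. Hence
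\[ \E[J^\top p_{t'}\phi_t^\top]=\E[J^\top Q]\,\E[N_t\phi_t^\top]. \]
Sum over $X$, with weight $1$ for predictions and $\lambda$ for hidden vectors. Position $t$ then contributes $G_tW_\kappa S_t-A_tC_t$, where $S_t=\E\,\phi_t\phi_t^\top$ and $C_t=\E\,N_t\phi_t^\top$. The term $X=a_t$ shows that $G_t\succeq\lambda I$, and $\|J\|\le\|X\|$ bounds $A_t$.

In a class of ends, $S_t$ and $C_t$ do not depend on $t$. In a class of middles, $G_t$ and $A_t$ do not depend on $t$. Indeed, the vector at the middle of $b$ is used only there and inside $b''$, in the same way for every block of that level. In either case the sum over $t$ has the stated form.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:landscape}: no traps}\label{app:landscape}

\begin{Tone}
Consider a linear simulation task. Let $d>n^2$, $0<\epsilon\le1$ and $\lambda\le\epsilon^2/(9K^{10}T^{12}nLd)$. There is $\eta_0=1/\poly$ such that, for $\eta\le\eta_0$, every $\eta$-stationary point with $F(\theta)\le H$ satisfies
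\[ \sum_{t=1}^T\E|\hat y_t-p_t|^2\le\epsilon . \]
For each level, there is also a linear map $D:\R^d\to\R^{n\times n}$ with $\sum_b\E|(M_b-Dz_b)p_s|^2\le\epsilon$. The sum is over the blocks $b$ of that level, and $s$ is the base of $b$.
\end{Tone}

Fix such a point $\theta$. A unit vector $v\in\R^d$ is \emph{idle} for a class $\kappa$ if two conditions hold. First, $v^\top W_\kappa=0$. Second, every weight matrix or head that takes a hidden vector of class $\kappa$ as a tensor factor vanishes when that vector is $v$.

\begin{lemma}[An idle direction]\label{lem:idle}
For each class $\kappa$, some point $\theta^\circ$ at negligible distance from $\theta$ has an idle vector for $\kappa$.
\end{lemma}

\begin{proof}
Since $d>n^2$, there is a unit vector $v'$ with $v'^\top A=0$ in Lemma~\ref{lem:grad}. Let $v=Gv'/|Gv'|$. As $|Gv'|\ge\lambda$ and $S\succeq I$, we get $|v^\top W_\kappa|\le\eta/\lambda$. Replace $W_\kappa$ by $(I-vv^\top)W_\kappa$, and call the new point $\theta^1$. By Lemma~\ref{lem:smooth}, $\nabla F(\theta^1)$ is negligible.

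For $0\le\tau\le1$, define $\theta^\tau$ by precomposing with $I-(1-\tau)vv^\top$ in every tensor factor that reads class $\kappa$. Let $\theta^\circ$ be the point at $\tau=0$. There $v$ is idle. No matrix has more than two such factors, so
\[ \theta^\tau=\theta^\circ+\tau\Delta_1+\tau^2\Delta_2,\qquad \Delta_1\perp\Delta_2 . \]
Put $\Delta=\Delta_1+\Delta_2$.

At $\theta^1$, the coordinates $v^\top a_t=v^\top\xi_t$, for $t\in\kappa$, are standard Gaussians independent of all other randomness. Moving to $\theta^\tau$ multiplies each of them by $\tau$ wherever it is read. Every signal is multi-affine in these variables, distinct monomials in them are orthogonal, and the targets do not involve them. Therefore $F(\theta^\tau)=\sum_{j\ge0}\alpha_j\tau^{2j}$ with all $\alpha_j\ge0$. It follows that
\[ \tfrac{d}{d\tau}F(\theta^\tau)\big|_{\tau=1}\ \ge\ 2\bigl(F(\theta^1)-F(\theta^\circ)\bigr). \]

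Consider a prediction or hidden vector that reads class $\kappa$ directly. At $\theta^1$, its monomials that contain a directly read variable add up to its part of $\Delta$ applied to its input. These monomials vanish at $\tau=0$. By orthogonality and \eqref{eq:gram}, $F(\theta^1)-F(\theta^\circ)\ge\lambda|\Delta|^2$. The derivative above is at most $2|\nabla F(\theta^1)|\,|\Delta|$. So $|\Delta|\le|\nabla F(\theta^1)|/\lambda$, which is negligible.
\end{proof}

For a class $\kappa$, let $\Pi$ project onto the families that are linear functions of $o_t\otimes\phi_t$. Set
\[ \gamma^2=3KT\sqrt{\lambda nLd}. \]

\begin{lemma}[Each head matches the best use of its features]\label{lem:proj}
In every class, $\|\hat y-\Pi p\|\le\gamma$.
\end{lemma}

\begin{proof}
Take a matrix $h$ with $n$ rows and a vector $w$, normalized at $\theta$ so that $\operatorname{tr}(hOh^\top)=w^\top Sw=1$. By \eqref{eq:gram}, $|h|,|w|\le1$. Of the two numbers $\|ho\|^2$ and $\|w^\top\phi\|^2$, one equals $1$ and the other is at most $T$. Define
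\[ \Gamma(h,w)=\sum_{t\in\kappa}\E\bigl[\langle\hat y_t-p_t,\ ho_t\rangle\; w^\top\phi_t\bigr]. \]

Go to the point $\theta^\circ$ of Lemma~\ref{lem:idle}. Add $\alpha vw^\top$ to $W_\kappa$, and add $\alpha'h\otimes v^\top$ to $U_\kappa$. Since $v$ is idle, nothing outside class $\kappa$ changes. The penalty grows by $\lambda\alpha^2\|w^\top\phi\|^2$. Each prediction in the class changes by
\[ \alpha'(ho_t)\,(\alpha\, w^\top\phi_t+v^\top\xi_t). \]
The quadratic part of the change in $F$ is thus
\[ \lambda\|w^\top\phi\|^2\,\alpha^2+2\,\Gamma(h,w)\,\alpha\alpha'+\|ho\|^2\,\alpha'^2, \]
with coefficients evaluated at $\theta^\circ$. By Lemma~\ref{lem:smooth}, this form is positive semidefinite up to a negligible error, and its coefficients differ negligibly from their values at $\theta$. Taking the determinant gives $|\Gamma(h,w)|\le2\sqrt{\lambda T}$ at $\theta$.

Let $h$ and $w$ range over orthonormal bases for the two normalizations. By \eqref{eq:gram}, the families $(ho_t)(w^\top\phi_t)$ form an orthonormal basis for the range of $\Pi$. The matrix of values $\Gamma(h,w)$ has at most $nLd$ rows and operator norm at most $2\sqrt{\lambda T}$. Hence
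\[ \|\Pi(\hat y-p)\|\le2\sqrt{\lambda TnLd}. \]

Finally, $\hat y-\Pi\hat y=U_\kappa(o\otimes\xi)$ is orthogonal to $p$ and to the range of $\Pi$. Expanding both sides shows that
\[ \|\hat y-\Pi p\|^2=\langle\hat y-p,\hat y\rangle-\langle\Pi(\hat y-p),\Pi p\rangle . \]
The first term on the right equals $\frac12\langle\nabla_{U_\kappa}F,U_\kappa\rangle$. It is negligible, because $|U_\kappa|\le\|\hat y\|$. Since $\|p\|\le K\sqrt T$, the second has size at most $2KT\sqrt{\lambda nLd}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
For a block $b$, let $\hat M_b$ be the entrywise projection of $M_b$ onto the linear functions of $z_b$. For an empty block this is $I$. In each class of middles, let $\hat p_u$ be the projection of $p_u$ onto the linear functions of $a_u$, and set $\hat p_0=p_0$. Different classes use different slots. So over $\B_\ell$, the family $\hat p_s$ is the projection of $p_s$ onto the linear functions of $g_s$.

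Projections onto tensor products of independent factors act one factor at a time. For $b=[\,b'\ u\ b''\ t\,]$ with base $s$, this gives
\[ (\Pi p)_t=\tilde M_b\,\hat p_s,\quad\text{where }\tilde M_b:=M_{\sigma_t}\hat M_{b''}M_{\sigma_u}\hat M_{b'},\qquad\qquad (\Pi p)_u=\tilde p_u:=M_{\sigma_u}\hat M_{b'}\,\hat p_s . \]
In a class of middles, $p-\tilde p$ is orthogonal to the linear functions of $\phi$ and of $\xi$, hence to those of $a$. So $\hat p$ is also the projection of $\tilde p$. As $\hat y$ is a linear function of $a$, Lemma~\ref{lem:proj} yields
\begin{equation}\label{eq:mid}
\|\hat p-\tilde p\|\le\|\hat y-\tilde p\|\le\gamma .
\end{equation}

To avoid losing a factor $K$ at every level, we use the norm
\[ \|X\|_*=\sup_{w\in\Sigma^*}\|M_wX\|,\qquad\text{which satisfies}\quad \|X\|\le\|X\|_*\le K\|X\| . \]
It has two useful properties. First, it does not increase when each member of a family is multiplied on the left by the matrix of an independent random word, if the word has the same law for all members. This follows by conditioning on the word. Second, a coordinatewise projection is a best approximation in $\|\cdot\|_*$, because it commutes with each fixed $M_w$.

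Over the blocks $b$ of level $\ell$, with bases $s\in\B_\ell$, define
\[ e_\ell=\|(M_b-\hat M_b)\hat p_s\|_*,\qquad \tilde e_\ell=\|(M_b-\tilde M_b)\hat p_s\|_*,\qquad f_\ell=\|p_s-\hat p_s\|_* . \]

\noindent\textbf{Upward sweep.} We have $e_0=0$. Let $\ell\ge1$. The family $\hat M_b\hat p_s$ is the projection of $M_b\hat p_s$ onto the linear functions of $g_s\otimes z_b$, and $\hat y$ is such a function. So $e_\ell\le\tilde e_\ell+K\gamma$ by Lemma~\ref{lem:proj}. Next,
\[ (M_b-\tilde M_b)\hat p_s=M_{\sigma_t}\Bigl[M_{b''}M_{\sigma_u}(M_{b'}-\hat M_{b'})\hat p_s+(M_{b''}-\hat M_{b''})\hat p_u+(M_{b''}-\hat M_{b''})(\tilde p_u-\hat p_u)\Bigr]. \]
The bases of $b'$ and $b''$ are $s$ and $u$, so each of the first two terms contributes at most $e_{\ell-1}$. For a fixed word $w$, the matrix $M_w(M_{b''}-\hat M_{b''})$ is the residual of a projection of $M_wM_{b''}$, so its norm is at most $K$. It is independent of $\tilde p_u-\hat p_u$. By \eqref{eq:mid}, the third term contributes at most $K\gamma$. Thus $\tilde e_\ell\le2e_{\ell-1}+K\gamma$. Since $m_\ell=2m_{\ell-1}+2$, induction gives
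\begin{equation}\label{eq:up}
e_\ell\le\tilde e_\ell+K\gamma\le m_\ell K\gamma .
\end{equation}

\noindent\textbf{Downward sweep.} We have $f_L=0$. For the middles of level $\ell$,
\[ p_u-\hat p_u=M_{\sigma_u}M_{b'}(p_s-\hat p_s)+M_{\sigma_u}(M_{b'}-\hat M_{b'})\hat p_s+(\tilde p_u-\hat p_u). \]
Its $\|\cdot\|_*$-norm is at most $f_\ell+e_{\ell-1}+K\gamma\le f_\ell+TK\gamma$. The set $\B_{\ell-1}$ consists of $\B_\ell$ and these middles. So $f_{\ell-1}\le2f_\ell+TK\gamma$, and
\begin{equation}\label{eq:down}
f_\ell+TK\gamma\le2^{L-\ell}TK\gamma\le T^2K\gamma .
\end{equation}

\noindent\textbf{Outputs.} At level $\ell$, the error $\|\hat y-p\|$ is at most $\gamma+\tilde e_\ell+f_\ell$ on the ends, and at most $\gamma+e_{\ell-1}+f_\ell$ on the middles. Both are at most $T^2K\gamma$. There are $2L\le T$ classes, so the total squared error is at most $T^5K^2\gamma^2$. With $Dz_b=\hat M_b$, we also have $\|(M_b-Dz_b)p_s\|\le e_\ell+Kf_\ell\le T^2K^2\gamma$. The choice of $\lambda$ gives $T^5K^4\gamma^2\le\epsilon$, which proves both claims.
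\end{proof}

\subsection{Proof of Theorem~\ref{thm:gd}: polynomial-time training}\label{app:gd}

\begin{Ttwo}
Consider a linear simulation task, with $d$ and $\lambda$ as in Theorem~\ref{thm:landscape}. Let $\theta_0$ be any initial point, let $H\ge F(\theta_0)+1$, and let $0<\eta,\delta<1$. One can choose $\beta$, $1/r$, $N$ and the batch size polynomial in $n,d,|\Sigma|,K,T,H,1/\lambda,1/\eta$ and $1/\delta$ so that the following holds. With probability at least $1-\delta$, iteration \eqref{eq:gd} returns an $\eta$-stationary point with $F\le H$.
\end{Ttwo}

The informal statement follows from this and Theorem~\ref{thm:landscape}, since $F(0)\le TK^2+Td$. Removing the noise does not increase the squared error, by Jensen's inequality. Decoding by the largest coordinate can fail at position $t$ only if $|\hat y_t-e_{q_t}|^2\ge1/2$. So some position fails with probability at most $2\epsilon$.

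\begin{proof}
Take $\Lambda$ from Lemma~\ref{lem:smooth} and set $\beta=3\Lambda^3$. Within distance $1/\Lambda$ of $\{F\le H\}$, the second and third derivatives of $F$ are bounded by $\beta$. For an integer $m$ to be chosen, put
\[ \varrho=\min\Bigl\{\frac1{6m},\frac{\eta}{2\beta}\Bigr\},\qquad N=\Bigl\lceil\frac{16(m+1)^2}{\delta\varrho^2}\Bigr\rceil,\qquad \nu=\min\Bigl\{\frac{\eta}{2\beta},\frac1{\sqrt{\beta(N+m)}}\Bigr\}. \]
Choose a polynomially small $r\le\nu$ such that $|r\zeta_k|\le\nu/2$ except with probability $\delta/(8(N+m))$. Let $\omega=\delta r/2$. As $1/\omega$ is polynomial in $m$ and the other parameters, a polynomially large $m$ satisfies $(1+\eta/\beta)^m\omega\ge1$.

Suppose $F(\theta_k)\le H$. By Lemma~\ref{lem:smooth}, each coordinate of the one-sample gradient of $-2\sum_t\langle\hat y_t,y_t\rangle$ has second moment at most $(2TK\Lambda)^2$. By Chebyshev's inequality, a polynomial batch ensures
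\begin{equation}\label{eq:err}
\beta^{-1}|\widehat\nabla F(\theta_k)-\nabla F(\theta_k)|\le\frac{\omega}{8(m+1)},
\end{equation}
except with probability $\delta/(8(N+m))$.

\noindent\textbf{Descent.} Write the step as $s_k=\theta_{k+1}-\theta_k=-\beta^{-1}\nabla F(\theta_k)+b_k$. If $F(\theta_k)\le H$ and both bounds above hold, then $|b_k|\le\nu$ and $|s_k|\le1/\Lambda$. Hence
\[ F(\theta_{k+1})-F(\theta_k)\le\beta\langle b_k-s_k,s_k\rangle+\tfrac\beta2|s_k|^2\le-\tfrac\beta4|s_k|^2+\beta\nu^2 . \]
By induction, with probability at least $1-\delta/4$, both bounds hold and $F$ stays at most $H$ for all $N+m$ steps. On this \emph{good event}, $\sum_k|s_k|^2\le4H/\beta\le4$.

Call $k<N$ \emph{quiet} if $\sum_{j=k}^{k+m}|s_j|\le\varrho$. On the good event, Cauchy--Schwarz shows that at most $4(m+1)^2/\varrho^2\le\delta N/4$ indices are not quiet. At a quiet index, $|\nabla F(\theta_k)|\le\beta(\varrho+\nu)\le\eta$.

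\noindent\textbf{Curvature.} Condition on a point $\theta_k$ with $F(\theta_k)\le H$ whose Hessian $\mathcal H$ has least eigenvalue $-\mu<-\eta$. Let $v$ be a corresponding unit eigenvector. Condition also on all later $\zeta_j$, and on the part of $\zeta_k$ orthogonal to $v$. Call a value of $r\,v^\top\zeta_k$ \emph{trapped} if some sequence of gradient errors obeying \eqref{eq:err} keeps the next $m+1$ iterates within distance $\varrho$ of $\theta_k$.

Suppose two trapped values differ by $\omega'\ge\omega$. Let $\Delta_j$ be the difference between their iterates at time $k+1+j$, and let $c=\omega/(4(m+1))$. Then
\[ |\Delta_0-\omega'v|\le c,\qquad |\Delta_{j+1}-(I-\mathcal H/\beta)\Delta_j|\le\varrho|\Delta_j|+c . \]
The matrix $I-\mathcal H/\beta$ has operator norm $q=1+\mu/\beta$. Induction on $j\le m$ gives
\[ |\Delta_j-q^j\omega'v|\le q^j\bigl(\tfrac32m\varrho\,\omega'+(m+1)c\bigr)\le q^j\omega'/2 . \]
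So $|\Delta_m|\ge q^m\omega/2\ge1/2>2\varrho$, a contradiction. The trapped values therefore lie in an interval of length $\omega$, which has probability at most $\omega/(r\sqrt{2\pi})\le\delta/4$.

The returned iterate can fail in three ways: the good event fails, its index is not quiet, or it has curvature below $-\eta$ and a trapped noise value. Each has probability at most $\delta/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}: exact shortcuts}\label{app:exact}

\begin{Tfour}
Fix a permutation semiautomaton, a start state and $\pi$, and let $d=n^2+1$. There is a constant $C_0$ depending on these, and an absolute constant $c_0$, with the following property. Suppose $\lambda\le1/(C_0T^{c_0})$ and $\eta\le(\lambda/(TH))^{c_0}/C_0$. Then at every $\eta$-stationary point with $F\le H$, the noiseless network satisfies $|\hat y_t-e_{q_t}|<1/2$ for all $t$ and all inputs.
\end{Tfour}

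Together with Theorem~\ref{thm:gd}, this gives the informal statement.

\begin{proof}
Constants in $O(\cdot)$ and $\Omega(\cdot)$, and in negligible terms, may depend on the automaton and $\pi$.

\noindent\textbf{Summaries are well conditioned.} The product of $m$ random symbols is a random walk on a finite group. Along each residue class of $m$ modulo the period, it is supported on one coset and converges to the uniform distribution there. So every value of positive probability has probability $\Omega(1)$, uniformly in $m$.

Let $P_\ell$ be the coordinate projection onto the states that can occur at some position in $\B_\ell$. Redefine the summary of a level-$\ell$ block to be $M_bP_\ell$. Lemma~\ref{lem:grad} remains valid, because the targets involve $M_b$ only through $M_bp_s=M_bP_\ell p_s$. Let $\mathcal S_\kappa$ be the span of the possible summaries in class $\kappa$. Only finitely many sets of possible summaries arise. Hence $\sum_{t\in\kappa}\E\,N_tN_t^\top\succeq\Omega(1)\,I$ on $\mathcal S_\kappa$.

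Each position has two \emph{children}: the blocks $b',b''$ for an end, and the base $s$ and block $b'$ for a middle. Its summary is a bilinear function of theirs:
\[ \mu_t(Y',Y'')=M_{\sigma_t}Y''M_{\sigma_u}Y'P_\ell\quad\text{for an end},\qquad \mu_u(y,Y')=M_{\sigma_u}Y'y\quad\text{for a middle}. \]
By bilinearity, these functions map the children's spans into $\mathcal S_\kappa$.

\noindent\textbf{The form of the weights.} Let $D_\kappa a_t$ be the projection of $N_t$ onto the linear functions of $a_t$. The map $D_\kappa$ takes values in $\mathcal S_\kappa$ and has norm at most $K$. Write $Y_t=D_\kappa a_t$. For position $0$ and for empty blocks, let $Y$ be $p_0$ and $P_0$, respectively. Let $\tilde N_t$ be $\mu_t$ applied to the children's $Y$. As in Appendix~\ref{app:landscape}, $\tilde N_t$ is the projection of $N_t$ onto the linear functions of $\phi_t$. Lemma~\ref{lem:grad} gives
\begin{equation}\label{eq:form}
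W_\kappa\phi_t=B_\kappa\tilde N_t+E_\kappa\phi_t ,
\end{equation}
where $B_\kappa=G^{-1}A$ has norm at most $\poly$ and $E_\kappa$ is negligible.

Similarly, by \eqref{eq:gram}, each head differs negligibly from the least-squares head. That head outputs $Y_u$ at a middle $u$, and $Y_tY_s$ at the end $t$ of a block with base $s$. The second-moment matrices in \eqref{eq:gram} are invertible. So these statements and \eqref{eq:form} are identities between linear maps, valid for arbitrary values of the hidden vectors.

\noindent\textbf{Decoding nearly inverts encoding.} By \eqref{eq:mid}, \eqref{eq:up}, \eqref{eq:down} and the lower bound on positive probabilities, both $\|N-Y\|$ and $\|N-\tilde N\|$ are $O(T^3\gamma)$ in every class. For small $\lambda$, the second moment of $\tilde N$ on $\mathcal S_\kappa$ is therefore also at least $\Omega(1)\,I$.

Average $Y_t=D_\kappa(W_\kappa\phi_t+\xi_t)$ over $\xi_t$, and use \eqref{eq:form}. This gives $\|(D_\kappa B_\kappa-I)\tilde N\|=O(T^3\gamma)$. Thus $D_\kappa B_\kappa-I$ has norm $O(T^3\gamma)$ on $\mathcal S_\kappa$.

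\noindent\textbf{An arbitrary input.} Run the noiseless network on any input, and define $Y_t$ and $\tilde N_t$ by the same formulas. Let $Z=1+4K\max_\kappa|B_\kappa|$. Let $k_t\le T$ be the number of hidden vectors in the tree of $a_t$. We claim that, for a suitable $\epsilon'=O(T^3\gamma)$,
\[ |a_t|\le Z,\qquad |Y_t-N_t|_{\mathrm{op}}\le(1+\epsilon')^{k_t}-1 . \]
Take $\lambda$ small enough that $(1+\epsilon')^T\le1.1$, and argue by induction on the tree.

All true summaries, and all the matrices $M_\sigma$ and $P_\ell$, have operator norm at most $1$. The claim for the children thus gives $|\tilde N_t-N_t|_{\mathrm{op}}\le(1+\epsilon')^{k_t-1}-1$, and so $|\tilde N_t|\le4K$. Also $|\phi_t|=O(Z^2)$, which makes $E_\kappa\phi_t$ negligible. Now \eqref{eq:form} gives $|a_t|\le Z$. Since $\tilde N_t\in\mathcal S_\kappa$, it also gives $|Y_t-\tilde N_t|=O(T^3\gamma)$. Choosing $\epsilon'$ to be this bound completes the induction.

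Each prediction is negligibly far from $Y_u$ or from $Y_tY_s$. In the second case the two trees are disjoint, so $k_t+k_s\le T$. The error is therefore at most $0.1$ plus a negligible term.
\end{proof}

\end{document}
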